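# On Computing Stable Flows with Arbitrary Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable flows in capacitated networks where each vertex ranks its edges strictly and its outflow is a monotone mapping of its inflow. For $n$ vertices, $m$ edges and piecewise linear mappings with $K$ segments in total, Lin and Nguyen find a stable flow in $O(n(m+K))$ time. We improve this theorem in two ways, under a notion of stability that implies theirs. First, we allow arbitrary nondecreasing mappings, with jumps filled in. A stable flow exists, and one that obeys the mappings up to an error $\varepsilon$ can be found with $O(nm+n\log(U/\varepsilon))$ exact evaluations of the mappings and their inverses, where $U$ bounds the capacity at a vertex. For deterministic algorithms the logarithmic term is optimal. Second, for piecewise linear mappings we find an exact stable flow, and even one of maximum value, with $O((m+K)\log n)$ arithmetic operations.

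## 1 Introduction

A matching between two sides of a market is stable when no two participants would rather have each other than their assigned partners. Gale and Shapley [1] proved that deferred acceptance always produces one. The idea has since been carried to divisible goods [2], supply chains [3] and trading networks with cycles [4]. Its flow version is due to Fleiner [5]. There the edges of a capacitated digraph are contracts, every intermediate agent ranks its suppliers and its customers, and a flow is stable if no sequence of agents gains by trading more along a walk.

When every agent sells exactly what it buys, Fleiner's reduction and the algorithm of Dean and Munshi [6] give a stable flow in $O(m\log n)$ time. Direct $O(nm)$ algorithms were given by Cseh and Matuschke [7] and by Karzanov [8].

Agents who manufacture do not conserve flow. Lin and Nguyen [9] therefore let the outflow of an agent be a monotone piecewise linear mapping (MPLM) of its inflow. They proved that a stable flow exists and can be found in $O(n(m+K))$ time, which is the best bound we know of. They asked for an algorithm for monotone continuous mappings (MCM), and whether dynamic trees can accelerate the linear case. Approximating an MCM-network to accuracy $\varepsilon$ can take on the order of $nU/\varepsilon$ segments, so their theorem gives only a pseudo-polynomial bound for it.

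We answer both questions, for networks with or without cycles.

1. For arbitrary monotone mappings, $O(nm+n\log(U/\varepsilon))$ arithmetic operations and exact evaluations of the mappings and their inverses give a stable flow that obeys the mappings up to $\varepsilon$. With $n^2$ in place of $n$ in the second term, the output is within $\varepsilon$ of an exact stable flow. No continuity or Lipschitz assumption is needed (Theorem 2).
2. Deterministic algorithms cannot avoid the term $n\log(U/\varepsilon)$ (Theorem 3).
3. For piecewise linear mappings, even with flat pieces and jumps, $O((m+K)\log n)$ arithmetic operations give an exact stable flow (Theorem 4). The same bound holds for finding a stable flow that both delivers the most to the sink and takes the least from the source (Theorem 5).

The obstacle identified in [9] is that one may be unable to augment along a nonlinear cycle until an edge saturates. We allow excess at the vertices and solve no equation on a cycle until the very end. Two passes around a cycle either make combinatorial progress or prove that the cycle can absorb its excess. Once no progress is possible, what remains is one scalar equation on each of several disjoint cycles.

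Several ingredients come from earlier work. Vertex splitting is from [5], the proposing and rejecting states and their auxiliary graph are from [7,9], and preflows were used for stability in [10,8]. Existence and extremal outcomes are obtained from Tarski's theorem [11] in [3,4], and [4] notes that its existence proof extends beyond finite contract sets. Our contribution is thus the complexity bounds. They do not follow from a general fixed point algorithm, since Tarski fixed points are hard to compute under cryptographic assumptions [12]. Dynamic trees [13,14] were applied to stable allocations in [6] and to networks with gains in [15]. Related cycle augmentations compute extremal clearing states of financial networks with ranked or piecewise linear payments [16,17].

Section 2 defines the model and compares our notion of stability with that of [9]. Section 3 introduces preflows and proves existence. Section 4 gives the two algorithms, the lower bounds and the optimality property.

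## 2 Preliminaries

### 2.1 MM-network and PL-network

A network $(G,s,t,c)$ consists of a digraph $G$ with vertex set $V\cup\{s,t\}$ and edge set $E$, and capacities $c(e)>0$. No edge enters $s$ or leaves $t$, and no vertex of $V$ is isolated. Put $n=|V|\ge2$ and $m=|E|$, so that $n\le 2m$. Each $v\in V$ ranks its incoming edges strictly, and likewise its outgoing edges. Fix a number $U$ that exceeds both the total capacity entering $v$ and the total capacity leaving $v$, for every $v\in V$.

**Definition 1.** A *monotone mapping* (MM) is given by a nondecreasing function $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. At inflow $x$ it permits every outflow in $[g(x-),g(x+)]$, where $g(0-)=0$. In an *MM-network*, each $v\in V$ has such a mapping $g_v$.

An MCM is the case of continuous $g$, where any outflow up to $g(0)$ is permitted at zero inflow. An MPLM is in addition piecewise linear with positive slopes.

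Only the part of the graph of $g_v$ in $[0,U)^2$ matters. We follow the graph until it meets the top or right side of $[0,U]^2$, and continue along that side. This gives a continuous curve $\Gamma_v$ from $(0,0)$ to $(U,U)$, nondecreasing in both coordinates. Define
$$\varphi_v(x)=\max\{y:(x,y)\in\Gamma_v\},\qquad \psi_v(y)=\max\{x:(x,y)\in\Gamma_v\}.$$
Both functions are nondecreasing, and
$$(x,y)\in\Gamma_v\text{ and }y'<y\quad\Longrightarrow\quad\psi_v(y')\le x.\tag{1}$$
An *evaluation* returns one exact value of $\varphi_v$ or $\psi_v$. Running times count evaluations, arithmetic operations and comparisons at unit cost.

In a *PL-network*, every $\Gamma_v$ is a polygonal line given by its corners in order. Horizontal and vertical segments are allowed, and $K$ is the total number of segments. An MPLM with $k$ pieces gives at most $k+2$ segments, so our $K$ is at most three times that of [9].

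### 2.2 Flow and Stable Flow

Let $f_{in}(v)$ and $f_{out}(v)$ be the sums of $f$ over the edges entering and leaving $v$. An edge $e$ is *saturated* if $f(e)=c(e)$.

**Definition 2.** For $\varepsilon\ge0$, an *$\varepsilon$-flow* is a function $f$ on $E$ with $0\le f\le c$, together with points $(x_v,y_v)\in\Gamma_v$ such that $|f_{in}(v)-x_v|\le\varepsilon$ and $|f_{out}(v)-y_v|\le\varepsilon$ for all $v\in V$. A *flow* is a $0$-flow. Its *value* is the total flow entering $t$.

**Definition 3.** Let $e=uv$ be an unsaturated edge of an $\varepsilon$-flow.

1. $e$ is *offered* if $u=s$, or $u$ prefers $e$ to an outgoing edge with positive flow, or $y_u<\varphi_u(x_u)$.
2. $e$ is *wanted* if $v=t$, or $v$ prefers $e$ to an incoming edge with positive flow, or $x_v<\psi_v(y_v)$.

A *blocking walk* is a directed walk of unsaturated edges whose first edge is offered and whose last edge is wanted. An $\varepsilon$-flow without a blocking walk is *$\varepsilon$-stable*, or *stable* if $\varepsilon=0$.

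The third clauses describe an agent who can sell more without buying more, or buy more without selling more.

A stable flow is also stable in the sense of [9]. A blocking path there satisfies one of the first two clauses at each end. It also carries a nonzero vector of nonnegative increments that respect the capacities and keep each intermediate vertex on its curve. Take a maximal run of consecutive edges with positive increments. These edges are unsaturated. If the run begins after the first edge of the path, its first vertex raises its outflow at constant inflow, so the run begins with an offered edge. The other end is symmetric. The run is therefore a blocking walk.

If all $g_v$ are continuous and strictly increasing with $g_v(0)=0$, the two notions coincide. The third clauses never apply, and a small enough increment can be propagated along any blocking walk.

## 3 Stability of MM-networks

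### 3.1 Preflows

Split each $v\in V$ into two *nodes*, an entrance $v^-$ and an exit $v^+$. Given $f$ and a point $(x_v,y_v)$, their *excesses* are
$$\operatorname{ex}(v^-)=f_{in}(v)-x_v,\qquad \operatorname{ex}(v^+)=y_v-f_{out}(v).$$
Each vertex of $V$ is *proposing* or *rejecting*, and each edge is *open* or *closed*. An edge is *available* if it is open and unsaturated.

**Definition 4.** These data, with $0\le f\le c$, form a *preflow* if:

1. All excesses are nonnegative.
2. If $v$ is proposing, then $y_v=\varphi_v(x_v)$, all edges entering $v$ are open, and every outgoing edge that $v$ ranks below an available one has zero flow.
3. If $v$ is rejecting, then $x_v=\psi_v(y_v)$, no edge leaving $v$ is available, and every incoming edge that $v$ ranks below a closed one is closed and has zero flow.
4. No edge leaving $s$ is available, and all edges entering $t$ are open.

In the *initial preflow*, all vertices propose and all edges are open. The edges leaving $s$ are saturated, the others have zero flow, and $(x_v,y_v)=(0,\varphi_v(0))$.

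**Lemma 1.** A preflow whose excesses are at most $\varepsilon$ is $\varepsilon$-stable.

*Proof.* It is clearly an $\varepsilon$-flow. By conditions 2–4, an offered edge is not available, so it is closed. The head of a closed edge is a rejecting vertex, and all unsaturated edges leaving such a vertex are closed. Hence every edge of an unsaturated walk that starts with an offered edge is closed. By conditions 3 and 4, a closed edge is not wanted. ∎

### 3.2 Augmentations and Updates

The *auxiliary graph* $H$ of a preflow has at most one arc leaving each node $u$. It leads to $\operatorname{next}(u)$ and has residual capacity $\rho_u$. Sending $\delta\in[0,\rho_u]$ on it lowers the excess of $u$ by $\delta$ and raises that of $\operatorname{next}(u)$ by $h_u(\delta)$, as follows.

| Type | Node $u$ | $\operatorname{next}(u)$ | $\rho_u$ | Effect of sending $\delta$ | $h_u(\delta)$ |
|---|---|---|---|---|---|
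| 1 | $v^-$, $v$ proposing | $v^+$ | $U-x_v$ | raise $x_v$ by $\delta$, reset $y_v=\varphi_v(x_v)$ | $\varphi_v(x_v+\delta)-y_v$ |
| 2 | $v^+$, $v$ proposing | $w^-$ | $c(e)-f(e)$ | raise $f(e)$ by $\delta$ | $\delta$ |
| 3 | $v^+$, $v$ rejecting | $v^-$ | $y_v$ | lower $y_v$ by $\delta$, reset $x_v=\psi_v(y_v)$ | $x_v-\psi_v(y_v-\delta)$ |
| 4 | $v^-$, $v$ rejecting | $w^+$ | $f(e)$ | lower $f(e)$ by $\delta$ | $\delta$ |

In type 2, $e=vw$ is the best available edge leaving $v$. In type 4, $e=wv$ is the best closed edge entering $v$. If there is no such edge, $\rho_u=0$. A node with $\rho_u=0$ has no arc. We read $s^+=s$ and $t^-=t$. These two terminals have no outgoing arcs and absorb whatever they receive.

Each $h_u$ is nondecreasing with $h_u(0)=0$. Distinct nodes act on distinct variables, so sending at one node does not alter the arc of another. We may therefore *augment* by a vector $z$ with $0\le z_u\le\rho_u$, sending $z_u$ at every node $u$. The new excess of $u$ is
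$$\operatorname{ex}(u)-z_u+\sum_{w:\operatorname{next}(w)=u}h_w(z_w).$$
The augmentation is *legal* if all these numbers are nonnegative.

A node is *stuck* if $\operatorname{ex}(u)>0$ and $\rho_u=0$. Nodes of types 1 and 3 satisfy $\rho_u\ge\operatorname{ex}(u)$ and are never stuck. A stuck node is *updated* as follows.

1. *Switch.* If $u=v^+$ has type 2, make $v$ rejecting and set $y_v=f_{out}(v)$ and $x_v=\psi_v(y_v)$.
2. *Close.* If $u=v^-$ has type 4, close the worst open edge entering $v$. One exists, because $f_{in}(v)>0$ and all closed edges entering $v$ have zero flow.

**Lemma 2.** Legal augmentations and updates turn preflows into preflows. In any sequence of them, at most $m+n$ updates occur, and each edge becomes saturated at most once.

*Proof.* Flow never decreases on an open edge and never increases on a closed one. Closing and switching are irreversible. This gives the counts, and shows that an unavailable edge never becomes available.

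Flow increases only on the best available edge of its tail. An edge is closed only when its head rejects and all worse edges entering that head are closed and empty. The equations for $(x_v,y_v)$ are kept by construction. Thus conditions 2–4 persist.

Condition 1 survives an augmentation by legality, and closing changes no excess. A switch leaves $\operatorname{ex}(v^+)=0$ and strictly lowers $y_v$. By (1) it does not raise $x_v$, so $\operatorname{ex}(v^-)$ stays nonnegative. ∎

### 3.3 The Reduction to Tarski's Theorem

Tarski's theorem [11] states that an order-preserving map from a complete lattice to itself has a fixed point. We use it for closed boxes of real or integer vectors.

**Theorem 1.** Every MM-network has a stable flow.

*Proof.* Given a preflow, consider the system
$$z_u=\min\Big\{\rho_u,\ \operatorname{ex}(u)+\sum_{w:\operatorname{next}(w)=u}h_w(z_w)\Big\}\qquad\text{for all nodes }u.\tag{2}$$
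Its right side is an order-preserving map of $\prod_u[0,\rho_u]$ to itself, so it has a solution $z$. Augmenting by $z$ is legal. If no excess remains, Lemma 1 gives a stable flow.

Otherwise some node $u$ sends all of $\rho_u$ and still has positive excess. We call this an *overflow*. If $u$ has type 2 and $\rho_u>0$, an edge has just become saturated. In every other case $u$ is now stuck, and we update it. Start from the initial preflow and repeat. By Lemma 2, at most $2m+n$ repetitions have an overflow. ∎

## 4 Augmenting Algorithms for MM-networks

### 4.1 Arbitrary Monotone Mappings

**The Algorithm.** The proof of Theorem 1 needs only an overflow in order to progress. We will see that an overflow can be found without any root finding.

Every node has at most one outgoing arc, so the cycles of $H$ are disjoint and no arc leaves a cycle. Outside the cycles, (2) is solved by one pass in topological order. After that pass, consider a cycle $u_1,\dots,u_L$, with indices modulo $L$. Write $\rho_i$ and $h_i$ for the data of $u_i$. The system on the cycle is
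$$z_{i+1}=T_i(z_i),\qquad T_i(\delta)=\min\{\rho_{i+1},\ \operatorname{ex}(u_{i+1})+h_i(\delta)\}.\tag{3}$$

**Algorithm 1: Postponed Cycle Solving**

1. Start from the initial preflow.
2. While some node is stuck, update it. Then build $H$.
3. Visit the nodes outside the cycles of $H$ in topological order. At each node $u$, send $\min\{\operatorname{ex}(u),\rho_u\}$.
4. For each cycle of $H$, if (3) has a solution that overflows at a node of the cycle, augment by it. Otherwise leave the cycle alone.
5. If an overflow occurred in step 3 or 4, return to step 2.
6. On each cycle of $H$, solve (3) approximately by bisection and augment.

**Details of Cycle Augmentation.** The first lemma implements step 4 and the second implements step 6.

**Lemma 3.** In $O(L)$ time one can find an overflowing solution of (3) or certify that none exists.

*Proof.* Compute $p_1=\rho_1$ and $p_{i+1}=T_i(p_i)$ for $1\le i<L$. Suppose that $z$ is an overflowing solution, so $z_j=\rho_j$ for some $j\in\{1,\dots,L\}$. By monotonicity, $z_i\le p_i\le\rho_i$ for all $i$. Hence $p_j=z_j$, and the two sequences agree from $j$ on. In particular $z_1=T_L(p_L)$. This value determines $z$, so there is only one candidate. A second pass tests whether it solves (3) and overflows. ∎

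**Lemma 4.** Suppose that no solution of (3) overflows, and let $0<\varepsilon\le U/2$.

(a) In $O(L\log(U/\varepsilon))$ time one can find a legal augmentation $a$ on the cycle that leaves excess at most $\varepsilon$ at each of its nodes.

(b) In $O(L^2\log(U/\varepsilon))$ time one can also ensure that $\|a-z^*\|_\infty\le\varepsilon$ for a solution $z^*$ of (3).

*Proof.* Call $a\in\prod_i[0,\rho_i]$ *lower* if $a_{i+1}\le T_i(a_i)$ for all $i$, and *upper* if all the reverse inequalities hold. A lower vector is a legal augmentation. To *propagate* a value $z_j$ is to compute the other $L-1$ coordinates in cyclic order by (3). The result satisfies all equations but possibly one, so it is lower or upper.

We maintain a lower vector $a$ and an upper vector $b\ge a$. Initially $a$ is propagated from $a_1=0$, and $b=\rho$. To *bisect at $j$*, propagate $z_j=(a_j+b_j)/2$. If $a_i\le z_i\le b_i$, then
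$$a_{i+1}\le T_i(a_i)\le T_i(z_i)\le T_i(b_i)\le b_{i+1}.\tag{4}$$
Thus $a\le z\le b$. Replace $a$ by $z$ if $z$ is lower, and replace $b$ by $z$ otherwise. This takes $O(L)$ time, halves $b_j-a_j$, and widens no other coordinate.

By (4) and Tarski's theorem, the box $[a,b]$ always contains a solution $z^*$. Since $z^*$ does not overflow,
$$\operatorname{ex}(u_{i+1})+h_i(a_i)\le\operatorname{ex}(u_{i+1})+h_i(z_i^*)=z^*_{i+1}\le\rho_{i+1}.$$
The excess that $a$ leaves at $u_{i+1}$ is therefore exactly $T_i(a_i)-a_{i+1}$, which is at most $b_{i+1}-a_{i+1}$.

For (a), bisect $\lceil\log_2(U/\varepsilon)\rceil$ times at $j=1$. As $\rho_1\le U$, this gives $b_1-a_1\le\varepsilon$. The vector $a$ is propagated from $a_1$, so it leaves excess only at $u_1$. For (b), bisect that many times at every $j$. ∎

**Analysis.**

**Theorem 2.** Consider an MM-network, and let $0<\varepsilon\le U/2$.

(a) An $\varepsilon$-stable flow can be found in $O(nm+n\log(U/\varepsilon))$ time.

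(b) In $O(nm+n^2\log(U/\varepsilon))$ time one can find an $\varepsilon$-stable flow that differs from some stable flow by at most $\varepsilon$ on every edge.

(c) If $U$ and the capacities are integers, and all $\varphi_v,\psi_v$ map integers to integers, then an exact integral stable flow can be found in $O(nm+n\log U)$ time.

*Proof.* Call one execution of steps 2–5 a round. All augmentations in a round are legal. An overflow either saturates an edge or leaves a node stuck, and in the second case the next round begins with an update. By Lemma 2 there are at most $2m+n+1$ rounds.

Each round takes $O(n)$ time by Lemma 3, apart from updates and pointer movements. There are at most $m+n$ updates, each found in $O(n)$ time. The pointers to the best available and best closed edges move monotonically along the preference lists. Steps 1–5 thus take $O(nm)$ time in total.

The last round has no overflow. After it, all nodes outside the cycles have zero excess, and every cycle satisfies the hypothesis of Lemma 4. The cycles have total length at most $2n$, so Lemmas 4(a) and 1 give (a).

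Augmenting by $z^*$ on every cycle would remove all excess and give a stable flow. Each edge is changed by at most one coordinate of an augmentation, so Lemma 4(b) gives (b).

For (c), round the midpoints down, so that all numbers stay integral. Bisect at $j=1$ until $b_1-a_1\le1$. By Tarski's theorem the integer box $[a,b]$ contains a solution. We find it by propagating $a_1$ and $b_1$. ∎

All numbers in (c) have $O(\log U)$ bits. It applies, for example, to integer capacities and mappings $g_v(\lfloor x\rfloor)$, where $g_v:\mathbb N\to\mathbb N$ is nondecreasing and given by a Boolean circuit. Here $\psi_v$ is obtained by binary search, and the algorithm is polynomial in the bit model.

### 4.2 Lower Bounds

**Theorem 3.** Consider deterministic algorithms that access the mappings through evaluations. The following hold even for continuous, strictly increasing mappings with $g_v(0)=0$, and with $m=2n$ and $U=7$.

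(a) For even $n$ and $0<\varepsilon<1/128$, finding an $\varepsilon$-stable flow requires at least $\frac n2\log_8\frac1{128\varepsilon}$ evaluations in the worst case.

(b) Even for $n=2$, no fixed number of evaluations suffices to determine the minimum value of a stable flow with error less than $1/2$.

*Proof.* We use a gadget with two vertices $v,w$ and capacities
$$c(sv)=1,\qquad c(wv)=2,\qquad c(vw)=c(wt)=4.$$
Vertex $w$ has the identity mapping and prefers $wv$ to $wt$. The ranking at $v$ is arbitrary. We describe the graph of $g_v$ in the coordinates $(\xi,y)$, where $\xi=x-1$.

(a) Take $n/2$ gadgets sharing $s$ and $t$. In each, the graph runs straight from $(-1,0)$ to $(0,\frac14)$ and has slope $1$ from $(1,\frac34)$ on. An adversary chooses the part in between.

In an $\varepsilon$-stable flow we have $x_v\le3+\varepsilon$, and so $y_v\le\frac74+\varepsilon$. Both $f(vw)$ and $f_{out}(w)$ are then at most $\frac74+4\varepsilon<2$, so $vw$, $wv$ and $wt$ are unsaturated. The walks $(s,v,w,t)$ and $(w,v,w,t)$ do not block, which forces $f(sv)=1$ and $f(wt)=0$. Consequently
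$$|\xi_v-f(wv)|\le\varepsilon,\qquad|y_v-\xi_v|\le4\varepsilon.\tag{5}$$

For each gadget the adversary keeps an interval $[\alpha,\beta]$ of length $\ell$, initially $[0,1]$. The graph is fixed up to $(\alpha,\alpha+\ell/4)$ and from $(\beta,\beta-\ell/4)$ on, and $|y-\xi|\ge\ell/4$ on the fixed part.

An evaluation at $v$ names a number $q$, which is a value of $\xi$ or of $y$. One of the intervals
$$[\alpha+\ell/4,\ \alpha+3\ell/8],\qquad[\beta-3\ell/8,\ \beta-\ell/4]$$
is at distance at least $\ell/8$ from $q$. The adversary takes it as the new interval $[\alpha',\beta']$. It extends the fixed part by straight segments to $(\alpha',\alpha'+\ell/32)$ and $(\beta',\beta'-\ell/32)$. These segments have positive slope and preserve the invariant. The undetermined part lies in $[\alpha',\beta']^2$, so the fixed part answers the evaluation.

After $k$ evaluations at $v$ we have $\ell=8^{-k}$. When the algorithm stops, the adversary treats the output $f(wv)$ as one more number $q$, and then completes the graph with a straight segment. Suppose that $8^{-k}>128\varepsilon$. The second inequality of (5) puts $\xi_v$ in the final interval. Then $|\xi_v-f(wv)|\ge8^{-k}/8>\varepsilon$, contradicting the first. Hence every gadget requires $k\ge\log_8\frac1{128\varepsilon}$.

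(b) Suppose that $k$ evaluations suffice, and choose $\eta>0$ with $3\eta(k+1)<1$. Use one gadget. Let the graph pass straight through $(-1,0)$, $(0,\eta)$, $(1,1+\eta)$ and $(2,3)$ in turn, and continue with slope $1$.

In any flow, $vw$ and $wt$ are unsaturated. A stable flow therefore has $f(sv)=1$, and so $f(wt)=y_v-\xi_v>0$. This forces $wv$ to be saturated, and the value is $1$.

Some interval $(p,p+3\eta)\subseteq[0,1]$ contains none of the numbers that the algorithm names on this input. Reroute the graph between $(p,p+\eta)$ and $(p+2\eta,p+3\eta)$ through $(r,r)$, where $r=p+3\eta/2$. No answer changes. Now the flow with $f(sv)=1$, $f(vw)=f(wv)=r$ and $f(wt)=0$ has no offered edge. It is stable and has value $0$, so the algorithm fails on one of the two inputs. ∎

### 4.3 Piecewise Linear Mappings

**The Algorithm.** In a PL-network, consider a node $u$ with $\rho_u>0$. Let $\lambda_u>0$ be the amount it can send before its next breakpoint:

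- for types 2 and 4, $\lambda_u=\rho_u$;
- for type 1, $\lambda_u$ is the distance from $x_v$ to the next larger $x$-coordinate of a corner;
- for type 3, $\lambda_u$ is the distance from $y_v$ to the next smaller $y$-coordinate of a corner.

Sending this amount in total *exhausts* the arc. There are $J_u,\gamma_u\ge0$ with
$$h_u(\delta)=J_u+\gamma_u\delta\qquad(0<\delta<\lambda_u).$$
We call $\gamma_u$ the *gain*. The jump $J_u$ is positive only for type 3, when $y_v$ is the height of a horizontal segment. The formula also holds at $\delta=\lambda_u$, except that a node of type 1 may reach a vertical segment and deliver an additional *surplus* to $\operatorname{next}(u)$.

We keep some of the arcs with $J_u=0$ in a forest $F$, directed towards the roots, with their gains $\gamma_u$ and residuals $\lambda_u$. An arc of gain zero delivers nothing until it is exhausted, so we store it as an arc to $t$ with nominal gain $1$. The *gain* $A$ of a path is the product of its gains. Its *bottleneck* $B$ is the largest amount that can enter it and be passed along without exceeding a residual.

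Excesses are stored explicitly. The amounts sent on an arc of $F$ are written into $f$ or $(x_v,y_v)$ when that arc is cut.

**Algorithm 2: Augmenting with Dynamic Trees**

Start from the initial preflow and a forest without arcs. While some node $u$ has positive excess, perform the first step that applies.

1. If $u$ is not a root, send $\min\{\operatorname{ex}(u),B\}$ along its path to the root, where $B$ is the bottleneck of that path.
2. If $u$ is stuck, update it. Before a switch at $v$, cut the arc of $v^-$ if it is in $F$. Before closing an edge, cut the arc that uses it, if there is one in $F$.
3. If $J_u>0$, send $\min\{\operatorname{ex}(u),\lambda_u\}$ on the arc of $u$ alone.
4. If $\gamma_u=0$, or $\operatorname{next}(u)$ lies in another tree, link the arc of $u$ into $F$.
5. Otherwise the arc of $u$ and the tree path from $\operatorname{next}(u)$ form a cycle. Let $A$ and $B$ be its gain and bottleneck, measured from $u$. Send $\delta$ around it, where $\delta=B$ if $A\ge1$ and $\delta=\min\{B,\operatorname{ex}(u)/(1-A)\}$ if $A<1$.

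After each step, cut all exhausted arcs of $F$, and credit the surplus of every exhausted arc to its head in $H$. At the end, cut all remaining arcs.

**Details of Path Augmentation.** We include the extension of dynamic trees to gains for completeness (compare [15]).

**Lemma 5.** On a forest with $O(n)$ nodes and positive gains, each of the following takes $O(\log n)$ amortized time: finding a root; linking; cutting an arc and returning its residual; finding the gain and bottleneck of a path to a root, together with the bottleneck arc nearest the root; and sending an amount $\delta\le B$ along such a path.

*Proof.* The trees of Sleator and Tarjan [13,14] partition the forest into paths and store each path in a binary search tree. Linking, cutting, and collecting the path from a node to its root in one search tree each take $O(\log n)$ amortized local steps. It suffices to maintain our data in constant time per local step.

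For the subpath represented by each search subtree, store $(A,B)$, the last arc attaining $B$, and an amount that has been sent but not yet passed to the parts of the subpath. A single arc has $(A,B)=(\gamma,\lambda)$. Concatenating two subpaths gives
$$(A_1A_2,\ \min\{B_1,B_2/A_1\}).$$
Sending $\delta$ lowers $B$ by $\delta$, leaves $A$ and the bottleneck arc unchanged, and adds $\delta$ to the pending amount. Before a local step, a pending amount $\delta$ is passed down as $\delta$ to the first part and $A_1\delta$ to the second. Each of these operations takes constant time. ∎

To cut all exhausted arcs on a path, we repeatedly cut the one nearest the root and query the remaining path.

**Analysis.**

**Theorem 4.** Algorithm 2 finds a stable flow of a PL-network in $O((m+K)\log n)$ time. On rational input, all its numbers have polynomial length, so it is strongly polynomial.

*Proof.* Steps 1 and 3 are legal, because $u$ sends at most its excess and every later node sends at most what it receives. In step 5, the excess of $u$ becomes at least $\operatorname{ex}(u)-(1-A)\delta\ge0$, and no other excess falls. So the algorithm maintains a preflow.

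Apart from the decrease of its residual, a stored arc changes only when it is exhausted, its edge is closed, or its vertex switches. In each case it is cut. Thus $F$ remains valid, and the data of every root are up to date. If the algorithm stops, its output is stable by Lemma 1.

Call each exhaustion, update and execution of step 3 an *event*. An edge is exhausted at most once while open and once while closed. The point $(x_v,y_v)$ moves only forwards on $\Gamma_v$ while $v$ proposes, and only backwards afterwards. So each segment accounts for $O(1)$ events, and there are $O(m+K)$ events in all. Every cut in the main loop belongs to an event, and the number of links exceeds the number of cuts by at most $2n$.

It remains to count the executions of steps 1 and 5 that exhaust nothing. Among the nodes with positive excess, count each root once and each non-root twice, and call the total $\Phi$. Initially $\Phi\le2n$.

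- Step 1 without an exhaustion clears the excess of a non-root and adds excess only at a root. It lowers $\Phi$ by at least one.
- Step 5 without an exhaustion clears the excess of $u$ and changes no other excess. It lowers $\Phi$ by one.
- Every other step raises $\Phi$ by $O(1)$ per link or event that it contains.

There are therefore $O(m+K)$ steps and forest operations. Moving pointers along the preference lists and curves takes $O(m+K)$ time in total. Lemma 5 gives the time bound.

Finally, let the input have length $S$. Call a number a *factor* if it is a product of slopes or inverse slopes of distinct curves, or one minus such a product. Factors have $O(S)$ bits. Every other number computed is an *amount*, obtained from input numbers and earlier amounts by an addition, a subtraction, or a multiplication or division by a factor. Each operation adds $O(S)$ bits to a common denominator of all amounts and to a bound on their magnitude. All lengths are thus polynomial. ∎

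### 4.4 Extremal Stable Flows

When flow is conserved, all stable flows agree on the edges at $s$ and $t$ [5]. This fails here: the second network in the proof of Theorem 3(b) has stable flows of values $0$ and $1$. For PL-networks, both extremes can be computed.

**Theorem 5.** In a PL-network, one can find in $O((m+K)\log n)$ time stable flows $f_1$ and $f_2$ such that every stable flow $f^*$ (in the sense of Definition 3) satisfies
$$f_1\ge f^*\ge f_2\ \text{ on the edges leaving }s,\qquad f_1\le f^*\le f_2\ \text{ on the edges entering }t.$$

*Proof.* Let $f_1$ be the output of Algorithm 2, and fix a stable flow $f^*$. Consider the walks that are unsaturated under $f^*$ and begin with an edge offered under $f^*$. Let $W$ be the set of their last edges. By stability, no edge of $W$ is wanted. Lemma 6 below shows that the algorithm maintains
$$f^*(e)\le f(e)\ \text{ for closed }e,\qquad f(e)\le f^*(e)\ \text{ for open }e\notin W.\tag{6}$$
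Each edge leaving $s$ is closed or saturated. Each edge entering $t$ is open and lies outside $W$. This gives the inequalities for $f_1$.

Now reverse all edges, exchange $s$ and $t$, and reflect every $\Gamma_v$ in the diagonal. This exchanges offered and wanted edges, and so preserves the set of stable flows. Algorithm 2 on the reversed network gives $f_2$. ∎

**Lemma 6.** Property (6) holds throughout Algorithm 2.

*Proof.* Initially no edge is closed, and only edges leaving $s$ carry flow. Such an edge is in $W$ unless $f^*$ saturates it, so (6) holds. Suppose that (6) holds for some preflow. Then $f^*\le f$ on all unavailable edges. We derive two bounds.

First, let $v$ be proposing, let $e$ be its best available outgoing edge, and suppose that $e\notin W$. We claim that
$$f^*(e)\ge\min\{c(e),\ f(e)+\operatorname{ex}(v^+)\}.\tag{7}$$
Assume $f^*(e)<c(e)$. Since $e\notin W$, it is not offered under $f^*$, and no edge entering $v$ is in $W$. All edges entering $v$ are open, so (6) gives $f^*_{in}(v)\ge f_{in}(v)\ge x_v$. As $e$ is not offered,
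$$f^*_{out}(v)=\varphi_v(f^*_{in}(v))\ge y_v=f_{out}(v)+\operatorname{ex}(v^+).$$
The outgoing edges below $e$ have zero flow in both $f$ and $f^*$. Those above $e$ are unavailable, so $f^*\le f$ on them. This proves (7).

Second, let $v$ be rejecting. Let $e$ be an incoming edge such that all better incoming edges are open and all worse ones have $f=0$. We claim that
$$f^*(e)\le\max\{0,\ f(e)-\operatorname{ex}(v^-)\}.\tag{8}$$
Assume $f^*(e)>0$. Under $f^*$, each better incoming edge is saturated or wanted. It therefore lies outside $W$, and $f\le f^*$ on it. No edge leaving $v$ is available, so $f^*_{out}(v)\le f_{out}(v)\le y_v$. Hence
$$f^*_{in}(v)\le\psi_v(f^*_{out}(v))\le x_v=f_{in}(v)-\operatorname{ex}(v^-),$$
which proves (8).

Call an augmentation *elementary* if a single node $u$ sends at most $\min\{\operatorname{ex}(u),\rho_u\}$. For type 2 it preserves (6) by (7), and for type 4 by (8). Types 1 and 3 and switches change neither $f$ nor the set of closed edges. Closing an edge preserves (6) by (8).

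Steps 1 and 3 of Algorithm 2 are sequences of elementary augmentations. Step 5 can be simulated by laps around the cycle. Each lap sends the current excess of $u$ or the unsent part of $\delta$, whichever is smaller, and is a sequence of elementary augmentations. Full laps send $\operatorname{ex}(u),A\operatorname{ex}(u),A^2\operatorname{ex}(u),\dots$, and this series has sum at least $\delta$. So the laps reach or converge to the result of step 5. The closed edges do not change in the meantime, and the inequalities (6) pass to the limit. ∎

## 5 Conclusion

Piecewise linearity is not needed to compute stable flows to high accuracy. Given exact evaluations of arbitrary monotone mappings and their inverses, $O(nm)$ operations reduce the problem to scalar equations on disjoint cycles. Accuracy $\varepsilon$ then costs an additive $O(n\log(U/\varepsilon))$, which is optimal for deterministic algorithms. For explicit piecewise linear mappings, $O((m+K)\log n)$ arithmetic operations give exact stable flows of minimum and maximum value.

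We do not know whether the term $nm$ is necessary for general mappings, or whether the factor $n^2$ in Theorem 2(b) is optimal. Our method relies on each node having a single outgoing arc in $H$. It therefore does not address contracts among more than two agents, another question raised in [9].
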